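# A FINITE SAMPLEWISE RADIUS CAN BEAT BOTH OF ITS LIMITS: MINIMAX SOBOLEV-KERNEL CLASSIFICATION UNDER ROUGH LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a unit-diagonal kernel, giving each example its own worst-case perturbation of radius $\delta$ shifts the logistic margin by $\delta$. Ordinary logistic regression with an adjusted ridge and output scale reproduces the leading response of this estimator, which leaves its predictive value open. We show that the radius can change the learning rate. We use a periodic Sobolev kernel of integer order $s\ge2$, $s>d/2$, and class densities bounded above and below. The label mean is $\beta$-smooth where it is small, with $1\le\beta\le2s$, and satisfies a linear margin condition. Elsewhere it may be arbitrarily rough. Every sufficiently large fixed radius attains the minimax excess risk $n^{-2\beta/(2\beta+d)}$. Neither end of the radius range does so in general. For each $D$ we construct one distribution on which a finite radius attains $n^{-4s/(4s+d)}$, while all radii in $[0,D]$ stay above $(\log n)^{-C}$ under oracle choice of ridge, scale and threshold. On the same distribution the infinite-radius limit, the support vector machine, stays above $cn^{-2/(d+2)}$ for every deterministic ridge. The distribution arises from a smooth one, on which logistic regression attains the fast rate, by only reducing label noise away from the decision boundary.

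## 1 INTRODUCTION

Sharpness-Aware Minimization (SAM) trains against a worst-case perturbation of the weights (Foret et al., 2021). Its empirical gains tend to grow when fewer examples share a perturbation, and they are pronounced under label noise (Andriushchenko & Flammarion, 2022; Zhou et al., 2022; Baek et al., 2024). With normalized fixed features and one perturbation per example, the inner maximum has a closed form:

$$\sup_{\|\nu\|_{\mathcal H}\le\delta}\ell\big(y(f+\nu)(x)\big)=\ell\big(yf(x)-\delta\big),\qquad \ell(t)=\log(1+e^{-t}).\tag{1}$$

Anonymous (2027) analyzes the resulting ridge estimator. Its weak-signal response and its balanced-label covariance are both matched by ordinary logistic regression with another ridge and an output scale. The two rules separate at cubic order, but that work does not determine whether the separation helps prediction, and its tuned experiments are mixed.

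A second control is also needed. As $\delta\to\infty$, the rescaled estimator converges to the support vector machine (SVM). A gain over logistic regression could therefore be an ordinary benefit of the hinge loss. We ask: *Can samplewise perturbation learn at a rate that no tuning of ridge and scale reproduces? If so, can a finite radius also improve on its hinge limit?*

We answer both questions positively, in three steps. **First**, we show that a large fixed radius is minimax optimal when the label mean is smooth near the decision boundary and rough elsewhere. **Second**, we turn the weak-signal response into an obstruction. The linear response is a filter with negative lobes, so a signal of one sign can produce a score of the other sign. One distribution can exploit this at every scale. **Finally**, we show that the hinge limit fails for a different reason: an uneven input density displaces its decision boundary. A finite radius avoids both failures, because it responds linearly to small signals and saturates on large ones.

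**Contributions.** All results concern exact minimizers and the Sobolev kernels of Section 3.

- **Optimality of a fixed radius.** An explicit radius, independent of the sample size, gives the minimax rate without logarithmic loss (Theorem 1 and Proposition 2).
- **A gap that ridge and scale cannot close.** On one fixed distribution, logistic regression and all radii below a prescribed bound converge at best polylogarithmically, even with oracle tuning (Theorem 3(b)).
- **An interior optimum.** On that distribution the SVM, with any deterministic ridge, is polynomially slower than a finite radius (Theorem 3(c)).

## 2 RELATED WORK

**Samplewise perturbation.** Baek et al. (2024) observe that per-example SAM shifts the logit of a linear model, and they relate the resulting reweighting to label noise during training. Anonymous (2027) gives the RKHS reduction (1), the weak-signal operator and the matched control. We use that operator in our lower bound. Our upper bound concerns the saturated regime, which an expansion in signal strength does not reach.

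**Rates for kernel classification.** Audibert & Tsybakov (2007) obtain the exponent $\beta(1+\alpha)/(2\beta+d)$ with local polynomials, assuming global smoothness and a margin condition. We use their passage from pointwise deviations to excess risk. Samworth (2012) analyzes weighted nearest neighbours under smoothness near the boundary. For kernel methods, Steinwart & Scovel (2007) and Blaschzyk & Steinwart (2022) give SVM rates under geometric noise conditions. Cabannes & Vigogna (2023) give exponential SVM rates under a source condition that holds for separated classes. Lai et al. (2024) prove optimality of spectral algorithms for Sobolev kernels, with global smoothness and no margin condition. None of these results covers a kernel estimator facing both a smooth crossing and arbitrary bounded noise elsewhere.

**Loss geometry and label noise.** Losses between the logistic and hinge losses are well known (Liu et al., 2011). After rescaling, (1) is a softplus smoothing of the hinge loss, and Mahdavi et al. (2014) study calibration inequalities for such smoothings. Mohri & Zhong (2026) construct smooth losses with linear consistency bounds and test them under instance-dependent noise. For linear predictors, the choice of convex loss affects worst-case error, and convex losses can fail under noise (Long & Servedio, 2010; Ben-David et al., 2012; Awasthi et al., 2015). Our kernel is universal, so the separations concern rates rather than a fixed approximation error. Away from the boundary, our noise model is that of Massart & Nédélec (2006). Moitra et al. (2016) show, in community detection, that apparently helpful changes can make inference harder.

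**Locality of splines.** The equivalent kernel of a smoothing spline and its negative lobes are due to Silverman (1984), and Nychka (1995) proves exponential locality. We localize the nonlinear estimator with exponential weights, in the manner of Agmon (1982).

## 3 A MODEL WITH ROUGH NOISE AWAY FROM THE BOUNDARY

Fix integers $d\ge1$ and $s\ge2$ with $s>d/2$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ let

$$K(x,x')=\frac1Z\sum_{j\in\mathbb Z^d}\frac{\cos\big(2\pi j\cdot(x-x')\big)}{1+|2\pi j|^{2s}},$$

where $Z$ makes $K(x,x)=1$. The RKHS $\mathcal H$ is the Sobolev space $H^s(\mathbb T^d)$, with

$$\|f\|_{\mathcal H}^2=Z\,B(f,f),\qquad B(f,g)=\int\big(fg+\nabla^sf\cdot\nabla^sg\big).$$

Identity (1) holds because $y\nu(x)\ge-\delta$, with equality at $\nu=-\delta yK(x,\cdot)$. For iid observations $(X_i,Y_i)\in\mathbb T^d\times\{-1,1\}$ with empirical measure $P_n$, define

$$\hat f_{\delta,\tau}=\arg\min_{f\in\mathcal H}\Big\{P_n\,\ell\big(Yf(X)-\delta\big)+\frac\tau2\|f\|_{\mathcal H}^2\Big\},\qquad\tau>0.\tag{2}$$

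**The two limits.** Radius zero is kernel logistic regression. Let $\hat f_{\infty,\tau}$ be the SVM, obtained by using the loss $(1-Yf(X))_+$ in (2). The rescaled loss $\phi_\delta(t)=\ell(\delta(t-1))/\delta$ satisfies

$$(1-t)_+\le\phi_\delta(t)\le(1-t)_++1/\delta.\tag{3}$$

Strong convexity then gives $\|\hat f_{\delta,\tau/\delta}/\delta-\hat f_{\infty,\tau}\|_{\mathcal H}^2\le1/(\tau\delta)$.

**The distributions.** Let $p$ be the density of $X$ and let $m(x)=\mathbb E[Y\mid X=x]$. The excess classification risk of a score $f$ is

$$\mathcal E(f)=\int|m|\,\mathbf 1\{\operatorname{sign}f\ne\operatorname{sign}m\}\,p.$$

For $\beta>0$, $\alpha\ge0$ and $0<\gamma\le1/2$, the class $\mathcal P(\beta,\alpha,\gamma,b,L)$ consists of the laws with three properties.

1. *Bounded class densities.* For both labels, $1/b\le p(x)\,\mathbb P(Y=y\mid X=x)\le b$.
2. *Smoothness where the signal is small.* There is a function $m^\circ$ with $\beta$-Hölder norm at most $L$ such that $m=m^\circ$ on $\{|m^\circ|<\gamma\}$. Elsewhere $m$ has the sign of $m^\circ$ and $|m|\ge\gamma$.
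3. *Margin.* $\mathbb P(0<|m(X)|\le t)\le Lt^\alpha$ for all $t>0$.

For integer $\beta$, the Hölder norm controls the Lipschitz constants of the derivatives of order $\beta-1$. No continuity is required of $p$, or of $m$ on $\{|m^\circ|\ge\gamma\}$. Property 1 excludes noiseless regions. If only $p$ is bounded above and below, flipping each training label with probability $1/4$ enforces it, and this halves $m$ and $\mathcal E$.

## 4 WHAT A FINITE RADIUS ACHIEVES

**Theorem 1 (Rates at a fixed radius).** *Let $0<\beta\le2s$ and $\tau_n=n^{-2s/(2\beta+d)}$. There is a threshold*

$$\delta_0=C(s,d,b)\,\gamma^{-2s/(2s-d)}$$

*such that, for every fixed $\delta\ge\delta_0$,*

$$\sup_{P\in\mathcal P(\beta,\alpha,\gamma,b,L)}\mathbb E\,\mathcal E(\hat f_{\delta,\tau_n})\le C\,n^{-\beta(1+\alpha)/(2\beta+d)}.\tag{4}$$

*The constant $C$ depends on $\delta,s,d$ and the class parameters. With probability $1-O(n^{-k})$ for every $k$, the estimator has the correct sign at all points where $|m|\ge\gamma/2$. On the subclass where $m=m^\circ$ everywhere, (4) holds for every fixed $\delta\ge0$.*

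**Proposition 2 (Minimax lower bound).** *Let $\alpha=1$, $1\le\beta\le2s$, $b\ge4$ and $L\ge L_0(s,d,\beta)$. For all large $n$, every learning rule has expected excess risk at least $cn^{-2\beta/(2\beta+d)}$ for some law in the class, which can be taken with $m=m^\circ$.*

Thus, in this range, roughness away from the boundary does not affect the rate of the samplewise estimator.

**One link, two regimes.** Write $\sigma(t)=(1+e^{-t})^{-1}$ and

$$\sigma^{\rm o}_\delta(t)=\frac{\sigma(\delta+t)-\sigma(\delta-t)}2,\qquad\sigma^{\rm e}_\delta(t)=\frac{\sigma(\delta+t)+\sigma(\delta-t)}2\ge\frac12.$$

The conditional mean of the loss derivative at score $t$ is $\sigma^{\rm o}_\delta(t)-m\,\sigma^{\rm e}_\delta(t)$. It vanishes at $t=\Psi_\delta(m)$, where $\Psi_\delta:(-1,1)\to\mathbb R$ is the inverse of

$$\frac{\sigma^{\rm o}_\delta(t)}{\sigma^{\rm e}_\delta(t)}=\frac{\sinh t}{e^\delta+\cosh t}.\tag{5}$$

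For each finite radius, $\Psi_\delta$ is odd and smooth, with positive derivative. The target therefore inherits the smoothness of $m$ near the boundary. On the other hand, for fixed $m\in(0,1)$,

$$\Psi_\delta(m)=\delta+\log\frac{2m}{1-m}+o(1)\qquad(\delta\to\infty).$$

Rough changes in the noise level move the target by a bounded amount around a plateau of height $\delta$. The main step of the proof shows that the empirical fit cannot fall from this plateau to zero, even at a single point.

## 5 WHAT TUNING AND THE HINGE LIMIT CANNOT REPRODUCE

**Theorem 3 (Three rates on one distribution).** *For every $D\ge0$ there are $\gamma,b,L$ and a law $P\in\mathcal P(2s,1,\gamma,b,L)$, not depending on $n$, with the following properties.*

*(a) For every fixed $\delta\ge\delta_0$ and $\tau_n=n^{-2s/(4s+d)}$,*
$$\mathbb E\,\mathcal E(\hat f_{\delta,\tau_n})\le Cn^{-4s/(4s+d)}.$$

*(b) There is $C_1=C_1(s,d)$ such that, with probability tending to one,*
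$$\inf_{0\le\delta\le D}\ \inf_{\tau>0}\ \inf_{t\in\mathbb R}\ \mathcal E(\hat f_{\delta,\tau}-t)\ge(\log n)^{-C_1}.$$

*(c) For all large $n$,*
$$\inf_{\tau>0}\mathbb E\,\mathcal E(\hat f_{\infty,\tau})\ge c\,n^{-2/(d+2)}.$$

*(d) $P$ is obtained from a law $P^\circ$ with an infinitely differentiable label mean by lowering the noise rate on a set at positive distance from the decision boundary. The input law and the Bayes classifier are unchanged. On $P^\circ$, ordinary logistic regression attains the rate in (a).*

Since $4s/(4s+d)>2/3\ge2/(d+2)$, the three rates are strictly ordered in every dimension. For $d=1$ and $s=2$, a finite radius achieves $n^{-8/9}$ and the SVM achieves at best $n^{-2/3}$.

The infimum in (b) is taken after the sample is drawn. It covers cross-validation, temperature scaling, threshold adjustment and the matched control of Anonymous (2027). In the construction $b$ depends only on $s$ and $d$. Hence the threshold in Theorem 1 must diverge as $\gamma\to0$.

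**Why bounded radii fail.** For weak signals and uniform inputs, the fit is close to a positive multiple of $G_r*m$. Here $G$ has Fourier transform $(1+|\xi|^{2s})^{-1}$, and the ridge sets the width $r$. Because $s\ge2$, the second moment of $G$ vanishes, so $G$ has negative lobes. Cleaner labels under those lobes reverse the score at the centre. We devote volume of order $j^{-2}$ to this pattern at the $j$th scale of a geometric sequence. A sample of size $n$ resolves only $O(\log n)$ scales. Ridges outside that range either fit the noise or miss a fixed feature of the boundary.

**Why the hinge limit fails.** The hinge loss is linear for scores in $(-1,1)$. In that range the fit responds only to the product $pm$. A jump in $p$ at the boundary therefore pushes the transition layer toward the less populated side, by a distance comparable to its width. A thinner layer is dominated by sampling noise. At a finite radius, the mean loss derivative vanishes at the smooth target $\Psi_\delta(m)$ whatever $p$ is, so this bias does not arise.

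## 6 DISCUSSION AND CONCLUSION

Samplewise perturbation can have a predictive benefit that ridge and output scale do not reproduce. In the model studied here the benefit is a change from polylogarithmic to minimax convergence. The hinge limit does not explain it either. The estimator needs both a smooth response near the boundary and saturation away from it.

The results have the following limits. The kernel is fixed, so the lower bounds do not cover tuning over kernels or local averaging rules. The ridge in Theorem 1 uses $\beta$, and we do not determine the smallest sufficient radius. Theorem 3(c) allows the ridge to depend on $P$ and $n$ but not on the sample, and its proof uses a discontinuous input density. The separating law is a worst-case construction and does not predict the size of the gain on a given benchmark. Shared perturbations and learned features are not treated.

# APPENDIX

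| Main-text result | Proof |
|---|---|
| Tools used throughout | Appendix A |
| Theorem 1 | Appendices B.1–B.2 |
| Proposition 2 | Appendix B.3 |
| Theorem 3(a), (d) | Appendix C.1 |
| Theorem 3(b) | Lemmas C.1, C.3, C.4 |
| Theorem 3(c) | Lemmas C.3, C.4, D.2, D.3 |

## A LOCAL ESTIMATES FOR KERNEL MARGIN ESTIMATORS

Assume Property 1 and let $n$ be large. The constants $c_0,C_0$ depend only on $s,d$. The constants $c,C$ may also depend on $b$ and on the fixed quantities in each statement. Every $o(1)$ is deterministic and uniform in the ridge and the cell. Put $\lambda=Z\tau$ and $\mathcal L=1+(-\Delta)^s$.

Let $\phi$ be convex, nonincreasing and 1-Lipschitz, with $\phi(t)\ge(-t)_+$. This covers $\ell(\cdot-\delta)$, $\phi_\delta$ and the hinge loss. Let $\hat f$ minimize $P_n\phi(Yf)+\lambda B(f,f)/2$. There are weights $w_i\in[0,1]$ with $-w_i\in\partial\phi(Y_i\hat f(X_i))$ such that

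$$\lambda B(\hat f,v)=P_n[wYv]\qquad\text{for all }v\in\mathcal H.\tag{A.1}$$

### A.1 CELLS, SAMPLING, AND WEIGHTS

**Cells.** Let $h_\circ$ and $h_*$ be the smallest powers of two exceeding $n^{-1/d}\log^2n$ and $n^{-1/d}\log^3n$, respectively. A *cell* is a dyadic cube $Q$ of side $h$, where always $h_*\le h\le1$. Define

$$e_Q(f)^2=h^{2s-d}\int_Q|\nabla^sf|^2,\qquad\|f\|_Q^2=h^{-d}\int_Qf^2+e_Q(f)^2.$$

Sobolev embedding and interpolation on the unit cube (Adams & Fournier, 2003) give, after rescaling,

$$|f(x)|\le C_0\|f\|_Q,\qquad|f(x)-f(x')|\le C_0\|f\|_Q\,(|x-x'|/h)^{1/2}\qquad(x,x'\in\bar Q),\tag{A.2}$$

$$h^{2k-d}\int_Q|\nabla^kf|^2\le\eta\,e_Q(f)^2+C_\eta h^{-d}\int_Qf^2\qquad(0\le k<s,\ \eta>0).\tag{A.3}$$

Split $Q$ into $J^d$ equal subcubes $q$, with $J=J(s,d)$ a large power of two. Then

$$\|f\|_Q\le C_0\Big(e_Q(f)+\max_q\inf_q|f|\Big).\tag{A.4}$$

Indeed, some polynomial $\Pi$ of degree less than $s$ satisfies $\|f-\Pi\|_Q\le C_0e_Q(f)$ (Bramble & Hilbert, 1970). By equivalence of norms on these polynomials, $|\Pi|\ge\frac12\sup_Q|\Pi|$ on the subcube containing its maximum, once $J$ is large. Together with (A.2), this proves (A.4).

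**Sampling.** Write $P_{n,Q}v=h^{-d}P_n[v\mathbf 1_Q]$ and $P_Qv=h^{-d}P[v\mathbf 1_Q]$. Let $\mathcal G$ be the event that, in every dyadic cube of side $h_\circ$, the count of each label is within relative error $(\log n)^{-1/4}$ of its mean. Chernoff's bound gives $\mathbb P(\mathcal G^c)=O(n^{-k})$ for every $k$. On $\mathcal G$:

- **(G1)** Each subcube $q$ contains between $cnh^d$ and $Cnh^d$ points of each label.
- **(G2)** If $|v(x,y)|\le N$ and $|v(x,y)-v(x',y)|\le N(|x-x'|/h)^{1/2}$ on $Q$, then $|P_{n,Q}v-P_Qv|\le o(1)N$.

For (G2), replace $v$ by a constant on each cube of side $h_\circ$ and use $h_\circ/h\to0$. The function $v$ may depend on the sample.

For $|\xi(x,y)|\le1$ define $\zeta_Q(\xi)=\sup_{\|v\|_Q\le1}|(P_{n,Q}-P_Q)(\xi v)|$. If $\xi$ is deterministic and $k\ge2$, then

$$\big(\mathbb E\,\zeta_Q(\xi)^k\big)^{1/k}\le C_k\,(nh^d)^{-1/2}.\tag{A.5}$$

To see this, note that $nh^d\zeta_Q$ is the norm of a sum of $n$ iid centred vectors $U_i$ in the Hilbert dual of $H^s(Q)$. By (A.2), $\mathbb E\|U_i\|^k\le C_kh^d$. Now use $nh^d\ge1$ and Rosenthal's inequality in Hilbert space (Pinelis, 1994):

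$$\mathbb E\Big\|\sum U_i\Big\|^k\le C_k\Big[\Big(\sum\mathbb E\|U_i\|^2\Big)^{k/2}+\sum\mathbb E\|U_i\|^k\Big].$$

**Weights.** For a centre $z$ and $\kappa\ge1$, put $R=\kappa h$. If $R\le1$, let

$$\chi(x)=\sum_{j\in\mathbb Z^d}\exp\Big(-\sqrt{1+|x-z+j|^2/R^2}\Big).$$

If $R>1$, let $\chi=1$. Write $\chi_Q=\sup_Q\chi$. The function $\chi$ is comparable to $e^{-\operatorname{dist}(x,z)/R}$, and $|\nabla^k\chi|\le C_0R^{-k}\chi$ for $k\le s$. Consequently $\chi\ge c_0\chi_Q$ on $Q$, $\sum_Q\chi_Q\le C_0\kappa^d$, and $\|\chi v\|_Q\le C_0\chi_Q\|v\|_Q$. For fixed $\kappa$, the cells at a fixed positive distance from $z$ have total weight at most $Ce^{-c/h}$.

### A.2 COMPARISON AND A UNIFORM BOUND

**Lemma A.1 (Local comparison).** *Let $f,g\in\mathcal H$, and suppose $\kappa h\le1$ or $g=0$. Then*

$$h^{2s-d}B\big(f,\chi(f-g)\big)\ge\sum_Q\chi_Q\Big\{c_0e_Q(f)^2-C_0e_Q(g)^2-C_0\kappa^{-2s}\big(\|f\|_Q^2+\|g\|_Q^2\big)\Big\}.\tag{A.6}$$

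*If $\lambda=ah^{2s}$, then also*

$$h^{-d}P_n\big[\chi\{\phi(Y\hat f)-\phi(Yg)\}\big]+c_0a\sum_Q\chi_Qe_Q(\hat f)^2\le C_0a\sum_Q\chi_Q\Big\{e_Q(g)^2+\kappa^{-2s}\big(\|\hat f\|_Q^2+\|g\|_Q^2\big)\Big\}.\tag{A.7}$$

*Proof.* If $R>1$ and $g=0$, (A.6) is immediate. Otherwise put $u=f-g$. Leibniz's rule gives

$$|\nabla^s(\chi u)-\chi\nabla^su|\le C_0\chi\sum_{k<s}R^{k-s}|\nabla^ku|.$$

Apply (A.3) on dyadic cubes of side comparable to $R$, where $\chi$ is comparable to a constant. For $k<s$ this yields

$$R^{2(k-s)}\int\chi|\nabla^ku|^2\le\eta\int\chi|\nabla^su|^2+C_\eta R^{-2s}\int\chi u^2.$$

Young's inequality with small $\eta$, together with $R\le1$, gives

$$B(f,\chi u)\ge\tfrac12\int\chi|\nabla^sf|^2-C_0\int\chi|\nabla^sg|^2-C_0R^{-2s}\int\chi(f^2+g^2).$$

This implies (A.6). For (A.7), take $v=\chi(\hat f-g)$ in (A.1) and use the convexity inequality $wY(\hat f-g)\le\phi(Yg)-\phi(Y\hat f)$. □

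From now on $e_Q=e_Q(\hat f)$ and $A_Q=P_{n,Q}\phi(Y\hat f)$.

**Lemma A.2 (Uniform bound).** *Let $\lambda=ah^{2s}$ with $0<a\le1$. On $\mathcal G$, every cell satisfies*

$$A_Q+ae_Q^2\le C,\qquad\|\hat f\|_Q\le C(A_Q+e_Q).\tag{A.8}$$

*For a sufficiently large constant $\kappa$ with $\kappa h\le1$, and every $g\in\mathcal H$,*

$$\sum_Q\chi_Q(A_Q+ae_Q^2)\le C\sum_Q\chi_Q\big\{P_{n,Q}\phi(Yg)+a\|g\|_Q^2\big\}.\tag{A.9}$$

*The constants depend on $\phi$ only through an upper bound for $\phi(0)$.*

*Proof.* If $\inf_q|\hat f|>0$, then $\hat f$ has one sign on $q$. Each point of $q$ with the opposite label has loss at least $\inf_q|\hat f|$. Thus (G1) gives $\inf_q|\hat f|\le CA_Q$, and (A.4) gives the second bound in (A.8).

Let $U=\max_Q(A_Q+ae_Q^2)$, which is finite. Then $a\|\hat f\|_Q^2\le C(1+U)(A_Q+ae_Q^2)$. Choose $\kappa^{2s}$ to be a large multiple of $1+U$. The term containing $\|\hat f\|_Q^2$ in (A.7) is then absorbed by the left side. Take $g=0$ and put $z$ in a maximizing cell. This gives

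$$U\le C\phi(0)\kappa^d\le C\phi(0)(1+U)^{d/(2s)}.$$

Since $d<2s$, we obtain $U\le C$. A constant $\kappa$ therefore suffices for the absorption, which proves (A.9). □

### A.3 LOCAL STABILITY AT A FINITE RADIUS

For $g\in H^{2s}$ define

$$\xi_g(x,y)=-y\,\sigma(\delta-yg(x)),\qquad\mathcal R_g=\lambda\mathcal Lg+p\,\{\sigma^{\rm o}_\delta(g)-m\,\sigma^{\rm e}_\delta(g)\}.$$

**Lemma A.3 (Local stability).** *Let $\phi=\ell(\cdot-\delta)$ with $0\le\delta\le D$, let $\lambda=ah^{2s}$ with $4^{-s}\le a\le1$, and let $\|g\|_\infty\le M$. There are $\kappa$ and $C$, depending on $s,d,b,D,M$, such that on $\mathcal G$, if $\kappa h\le1$,*

$$|\hat f(z)-g(z)|^2\le C\sum_Q\chi_Q\Big\{\sup_Q|\mathcal R_g|^2+\zeta_Q(\xi_g)^2\Big\}\qquad\text{for every }z.$$

*Proof.* Put $u=\hat f-g$. Equation (A.1) with $v=\chi u$ reads

$$\lambda B(u,\chi u)+P_n\big[(\xi_{\hat f}-\xi_g)\chi u\big]=-\int\mathcal R_g\,\chi u-(P_n-P)[\xi_g\chi u].$$

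Lemma A.2 gives $\|\hat f\|_\infty\le C$. On a bounded interval the loss is strongly convex, so $(\xi_{\hat f}-\xi_g)u\ge cu^2$. By (A.6), the left side divided by $h^d$ is at least

$$\sum_Q\chi_Q\big\{c\,e_Q(u)^2+c\,P_{n,Q}u^2-C\kappa^{-2s}\|u\|_Q^2\big\}.$$

By (G1) and (A.4), this is at least $c\sum_Q\chi_Q\|u\|_Q^2$ when $\kappa$ is large. The right side divided by $h^d$ is at most

$$C\sum_Q\chi_Q\|u\|_Q\Big\{\sup_Q|\mathcal R_g|+\zeta_Q(\xi_g)\Big\}.$$

Apply Cauchy–Schwarz, keep the cell containing $z$, and use (A.2). □

## B THE MINIMAX RATE

Choose $\bar r=\bar r(\beta,\gamma,L)>0$ so that $m^\circ$ changes by at most $\gamma/4$ over distance $\bar r$.

### B.1 CORRECT SIGNS WHERE THE SIGNAL IS LARGE

Let $\delta\ge1$. The function $F=\hat f_{\delta,\tau_n}/\delta$ is the estimator with loss $\phi_\delta$ and ridge $\lambda\delta$. Choose a dyadic $h$ with $\lambda\delta/h^{2s}\in(4^{-s},1]$, so that $h\asymp n^{-1/(2\beta+d)}$. Since $\phi_\delta(0)\le2$, Lemma A.2 gives $\|F\|_Q\le C$ on $\mathcal G$. In this subsection $c$ and $C$ depend only on $s,d,b$.

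Suppose $m^\circ(z)\ge\gamma/2$. Then $m\ge\gamma/4$ within distance $\bar r$ of $z$. Apply (A.7) with $g\equiv1$ and a fixed $\kappa$. Replace $\phi_\delta$ by the hinge loss using (3), and replace $P_n$ by $P$ using (G2). We obtain

$$h^{-d}P\big[\chi\{(1-YF)_+-(1-Y)_+\}\big]\le C\kappa^{d-2s}+C\kappa^d/\delta+o(1).\tag{B.1}$$

Where $m\ge0$, the conditional mean of the expression in braces is at least $m(1-F)_+$. Indeed, $\mathbb E[(1-Yt)_+\mid X]$ is at least $1-mt$ for all $t$. For $t\ge1$ it equals $(1-m)(1+t)/2$, which is at least $1-m$. The region farther than $\bar r$ from $z$ contributes $o(1)$ to (B.1).

If $F(z)\le0$, then (A.2) gives $F\le1/2$ on a subset of the cell of $z$ with volume at least $ch^d$. Hence

$$c\gamma\le C\kappa^{d-2s}+C\kappa^d/\delta+o(1).$$

Take $\kappa^{2s-d}$ to be a large multiple of $1/\gamma$. For large $n$, the inequality is then false whenever $\delta$ exceeds a large multiple of $\kappa^d/\gamma\asymp\gamma^{-2s/(2s-d)}$. This defines $\delta_0$.

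Negative signals are treated with $g\equiv-1$. Therefore, on $\mathcal G$, the sign is correct throughout $\{|m^\circ|\ge\gamma/2\}=\{|m|\ge\gamma/2\}$. The $o(1)$ terms are uniform over $z$ and over the class.

### B.2 POINTWISE ACCURACY NEAR THE BOUNDARY

Now fix $\delta$, let constants depend on it, and choose a dyadic $h$ with $\lambda/h^{2s}\in(4^{-s},1]$. Property 1 gives $|m|\le\bar m$ for some $\bar m=\bar m(b)<1$. Let $\widetilde\Psi$ be smooth, compactly supported, and equal to $\Psi_\delta$ on $[-\bar m,\bar m]$. The function $f^\circ=\widetilde\Psi\circ m^\circ$ has bounded $\beta$-Hölder norm.

Let $g$ be the convolution of $f^\circ$ with a smooth compactly supported kernel at scale $h$. Choose the kernel to have integral one and vanishing moments of orders $1,\dots,2s-1$. The operator $\Delta^s$ annihilates polynomials of degree less than $2s$, and $\beta\le2s$. Taylor's theorem therefore gives

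$$\|g-f^\circ\|_\infty+h^{2s}\|\mathcal Lg\|_\infty\le Ch^\beta.$$

Suppose $|m^\circ(z)|<\gamma/2$. Within distance $\bar r$ of $z$ we have $m=m^\circ$, and so $\sigma^{\rm o}_\delta(f^\circ)-m\sigma^{\rm e}_\delta(f^\circ)=0$ by (5). Thus $|\mathcal R_g|\le Ch^\beta$ on that ball, and $|\mathcal R_g|\le C$ everywhere. Lemma A.3, (A.5) and Minkowski's inequality give, for every $k\ge2$,

$$\big(\mathbb E\,|\hat f(z)-f^\circ(z)|^k\mathbf 1_{\mathcal G}\big)^{1/k}\le C_k\big\{h^\beta+e^{-c/h}+(nh^d)^{-1/2}\big\}\le C_kh^\beta.$$

The value $f^\circ(z)=\Psi_\delta(m(z))$ has the sign of $m(z)$ and magnitude at least $c|m(z)|$. Markov's inequality and Appendix B.1 now yield

$$\mathbb E\,\mathcal E(\hat f)\le\mathbb P(\mathcal G^c)+\int|m|\min\big\{1,(C_kh^\beta/|m|)^k\big\}\,p.$$

Take $k>1+\alpha$ and split the integral into $\{|m|\le h^\beta\}$ and the shells $\{2^jh^\beta<|m|\le2^{j+1}h^\beta\}$. By Property 3, the total is at most

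$$Ch^{\beta(1+\alpha)}\sum_{j\ge0}2^{j(1+\alpha-k)}\le Ch^{\beta(1+\alpha)}.$$

If $m=m^\circ$ everywhere, this subsection applies at every $z$ and every $\delta\ge0$, and Appendix B.1 is not needed. This proves Theorem 1. □

### B.3 PROOF OF PROPOSITION 2

We use Assouad's method. Let $p=1$ and take a dyadic $h\asymp n^{-1/(2\beta+d)}$. Let $z_k$ run over the $h^{1-d}$ grid vertices on $\{x_1=0\}$. Take a smooth $\psi$ with values in $[0,1]$, equal to one on $\{|x|\le1/4\}$ and supported in $\{|x|<1/2\}$. For signs $\omega_k$ put

$$m_\omega(x)=\tfrac14\sin(2\pi x_1)+c_1h^\beta\sum_k\omega_k\,\psi\big((x-z_k)/h\big).$$

For small $c_1$, the assumption $\beta\ge1$ gives $\partial_1m_\omega\ge1/2$ on $\{|x_1|\le1/8\}$. These laws therefore belong to the class when $L\ge L_0$.

On $S_k=\{|x-z_k|\le h/4,\ |x_1|\le c_1h^\beta/4\}$ we have $\omega_km_\omega\ge c_1h^\beta/2$, and $|S_k|\ge ch^{d-1+\beta}$. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $Cc_1^2nh^{2\beta+d}$, which is at most $1/2$ for small $c_1$. By Pinsker's inequality, any rule errs at each point of $S_k$ with probability at least $1/4$, on average over $\omega$. Its average excess risk is at least $ch^{1-d}h^{d-1+\beta}h^\beta=ch^{2\beta}$. □

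## C THE SEPARATING LAW AND BOUNDED RADII

### C.1 CONSTRUCTION

**The linear filter.** Define $G$ on $\mathbb R^d$ by $\int G(x)e^{-i\xi\cdot x}dx=(1+|\xi|^{2s})^{-1}$, and put $G_r=r^{-d}G(\cdot/r)$. All derivatives of the transforms of $G$ and $\nabla G$ are square integrable, since $4s-2>d$. Hence $G$ and $\nabla G$ are integrable against every polynomial weight. We have $\int G=1$, and $\int|x|^2G=0$ because $s\ge2$. Therefore $G^-:=\int\max(-G,0)$ is positive.

**Traps.** Choose $M_0\ge1$ with $\int_{|x|_\infty>M_0}|G|\le G^-/8$. For $0<\epsilon\le1/3$ set $\gamma=\epsilon G^-/(4\|G\|_1)$. A *trap of size $r$ at $z$* is the cube $z+r[-M_0,M_0]^d$, on which we set $m(x)=\epsilon$ if $G((z-x)/r)<0$ and $m(x)=\gamma$ otherwise. If $|m|\le\epsilon$ everywhere, then

$$(G_r*m)(z)\le-\tfrac78\epsilon G^-+\gamma\|G\|_1+\tfrac18\epsilon G^-=-\tfrac12\epsilon G^-.$$

Translation and dilation are continuous in $L^1$. So there is $\eta_0=\eta_0(s,d)\in(0,1)$ such that

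$$(G_{r'}*m)(z')\le-\tfrac14\epsilon G^-\qquad\text{if }|z'-z|\le\eta_0r\ \text{ and }\ r\le r'\le(1+\eta_0)r.\tag{C.1}$$

Call the ball $\{|z'-z|\le\eta_0r\}$ the *core* of the trap.

**The law.** Let $I_k=\{|x_1-k/8|\le1/32\}$ for $k=0,\dots,5$. Set $p=1$ outside $I_0$. Let $m^\circ$ be an infinitely differentiable function of $x_1$, with $|m^\circ|\le\gamma$ and finitely many zeros, all simple. We prescribe it on the six slabs as follows.

- **Density jump.** On $I_0$, $m^\circ=\gamma x_1$. The density is $2/(1+\Gamma)$ for $x_1<0$ and $2\Gamma/(1+\Gamma)$ for $x_1\ge0$, where $\Gamma\ge1$.
- **Gentle crossing.** On $I_1$, $m^\circ=\theta'(x_1-1/8)$, where $0<\theta'\le\gamma$.
- **Plateaus.** On $I_2$, $m^\circ=\gamma$. On $I_3$, $m^\circ=-\gamma$.
- **Stripes.** On $I_4$ and $I_5$, every $x_1$-interval of length $\eta$ contains a subinterval where $m^\circ=\gamma$ and one where $m^\circ=-\gamma$, with lengths bounded below. The minority stripes are thin enough that $\pm\int m^\circ\psi_\pm\ge\frac\gamma2\int\psi_\pm$. Here $\psi_+$ and $\psi_-$ are translates of one fixed nonnegative bump, supported in $I_4$ and $I_5$ respectively.

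This defines $P^\circ$. To obtain $P$, put $r_j=(1+\eta_0)^{-j}$ and choose disjoint subslabs of thickness $1/(64j^2)$, $j\ge1$, in the central half of $I_2$. For $j\ge j_0(s,d)$, fill a fixed fraction of the $j$th subslab with disjoint traps of size $r_j$. Their cores have total volume at least $c_0j^{-2}$. Do the same in $I_3$ with signs reversed. Outside the traps, let $m=m^\circ$.

The traps only increase $|m|$, and they preserve its sign. Simple zeros give Property 3 with $\alpha=1$. Thus $P$ and $P^\circ$ belong to $\mathcal P(2s,1,\gamma,b,L)$ for large $L$, with $b$ depending only on $\Gamma$. Theorem 1 proves parts (a) and (d) of Theorem 3.

**Order of choices.** We choose $\Gamma=\Gamma(s,d)$ in Lemma D.2, then $\epsilon$ in Lemma C.1, a constant $\Theta$ in Lemma D.2, and $\theta'$ in Lemma D.3. Next we choose a ridge level $\lambda_0\le1$ small enough for Lemmas C.1 and D.2. Last we choose $\eta$ in Lemma C.4. No choice depends on a later one.

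Say that $f$ is *$\rho$-wrong on both classes* if

$$\int|m|\,\mathbf 1\{m>0,\ f<0\}\,p\ge\rho\qquad\text{and}\qquad\int|m|\,\mathbf 1\{m<0,\ f>0\}\,p\ge\rho.$$

In that case $\mathcal E(f-t)\ge\rho$ for every $t\in\mathbb R$.

### C.2 INTERMEDIATE RIDGES

**Lemma C.1.** *Let $\epsilon$ and then $\lambda_0$ be sufficiently small. On $\mathcal G$, for all $\delta\in[0,D]$ and $\lambda\in[h_*^{2s},\lambda_0]$, the samplewise estimator is $c(\log n)^{-2}$-wrong on both classes.*

*Proof.* Choose a dyadic $h\ge h_*$ with $\lambda/h^{2s}\in(4^{-s},1]$. Consider the linear response

$$g=\sigma(\delta)\big(\sigma'(\delta)+\lambda\mathcal L\big)^{-1}m=\frac{\sigma(\delta)}{\sigma'(\delta)+\lambda}\,G_r*m,\qquad r^{2s}=\frac{\lambda}{\sigma'(\delta)+\lambda}.$$

Then $r\asymp h$, $\|g\|_\infty\le C\epsilon$ and $\|\nabla g\|_\infty\le C/h$, with $C$ independent of $\epsilon$. We also have

$$\lambda\mathcal Lg=\sigma(\delta)m-\sigma'(\delta)g,\qquad\sigma^{\rm o}_\delta(t)=\sigma'(\delta)t+O(|t|^3),\qquad\sigma^{\rm e}_\delta(t)=\sigma(\delta)+O(t^2).$$

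It follows that $|\mathcal R_g|\le C\epsilon^3$ where $p=1$, and $|\mathcal R_g|\le C$ everywhere. By (A.2) and (G2), $\zeta_Q(\xi_g)=o(1)$ uniformly in $\delta$ and $\lambda$. For $z\in I_2\cup I_3$, Lemma A.3 gives

$$|\hat f(z)-g(z)|\le C\epsilon^3+Ce^{-c/h}+o(1).$$

Choose $j$ with $r_j\le r<(1+\eta_0)r_j$. For small $\lambda_0$ we have $j_0\le j\le C\log n$. The prefactor in $g$ is at least $2/5$. So (C.1) gives $g\le-\epsilon G^-/10$ on all cores of size $r_j$ in $I_2$.

For small $\epsilon$, small $\lambda_0$ and large $n$, it follows that $\hat f<0$ on those cores. They have volume at least $c_0j^{-2}$, and $m\ge\gamma$ on them. The slab $I_3$ is symmetric. □

### C.3 SMALL RIDGES

This subsection and the next treat the losses $\ell(\cdot-\delta)$, $0\le\delta\le D$, together with the hinge loss.

Let $W\subset I_1$ be a dyadic cube of side $kh$, where $k$ is a power of two, and put $\nu_W=(n|W|)^{-1/2}$. Call $W$ *admissible* if $\nu_W/4\le m\le\nu_W$ on $W$. Let $\psi_W$ be a fixed smooth bump with values in $[0,1]$, rescaled to be supported in $W$. Call $W$ *reversed* if $P_n[Y\psi_W]\le-\nu_W|W|$.

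Condition on inputs for which every cube of side $h_\circ$ has a total count within relative error $(\log n)^{-1/4}$ of its mean. For admissible $W$, the sum $\sum_iY_i\psi_W(X_i)$ has independent bounded terms. Its mean is at most $2(n|W|)^{1/2}$ and its variance is at least $c_0n|W|$. By the Berry–Esseen theorem, $W$ is reversed with conditional probability at least a constant $c_*=c_*(d)>0$. These events are conditionally independent for disjoint cubes.

**Lemma C.2 (One-sided test).** *Let $\lambda=ah^{2s}$. Suppose that $\mathcal G$ holds, that $W$ is reversed, and that*

$$C_0\,a\,k^{-s}\cdot k^{-d}\sum_{Q\subset W}\|\hat f\|_Q<\nu_W\tag{C.2}$$

*for a sufficiently large $C_0$. Then $\inf_W\hat f\le-\nu_W/2$ for the samplewise losses, and $\inf_W\hat f\le-1$ for the hinge loss.*

*Proof.* We have $|\nabla^s\psi_W|\le C_0(kh)^{-s}$ and $h^{2s}\le k^{-s}$. So Cauchy–Schwarz on each cell and (C.2) give $|\lambda B(\hat f,\psi_W)|<\nu_W|W|/4$.

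For the samplewise loss, $t\mapsto y\sigma(\delta-yt)$ is decreasing and $\frac14$-Lipschitz. If $\hat f\ge-\nu_W/2$ on $W$, then $wY\le\sigma(\delta)Y+\nu_W/8$ there. Since $P_n\psi_W\le2|W|$ on $\mathcal G$,

$$P_n[wY\psi_W]\le-\tfrac12\nu_W|W|+\tfrac14\nu_W|W|=-\tfrac14\nu_W|W|.$$

This contradicts (A.1).

For the hinge loss, suppose $\hat f>-1$ on $W$. Then $w=1$ at all negative labels in $W$, so $wY\le Y$ there. This again contradicts (A.1). □

**Lemma C.3.** *With probability tending to one, for all $\lambda\le h_*^{2s}$ and all the losses above, $\hat f$ is $(\log n)^{-C_1}$-wrong on both classes, where $C_1=C_1(s,d)$.*

*Proof.* Use $h=h_*$, write $\lambda=ah^{2s}$, and put $\Lambda=(\log n)^{2s(3d+4)}$.

*Case 1: $a\ge\Lambda^{-4}$.* Lemma A.2 gives $\|\hat f\|_Q\le C\Lambda^2$. Let $k$ be the smallest power of two with $k^{s-d/2}\ge\Lambda^3(nh^d)^{1/2}$. Since $\nu_W=k^{-d/2}(nh^d)^{-1/2}$, condition (C.2) holds for every $W$ of side $kh$. Both $k$ and $1/\nu_W$ are bounded by powers of $\log n$.

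The admissible cubes have total volume at least $c\nu_W$, and their number tends to infinity. With probability tending to one, a fraction $c_*/2$ of them are reversed. This event does not depend on the loss or the ridge.

By Lemma C.2, each reversed cube contains a point where $\hat f\le-\nu_W/2$. By (A.2), $\hat f<0$ on the part of that point's cell within distance $ch\nu_W^2\Lambda^{-4}$. This part occupies an inverse-polylogarithmic fraction of $W$, and $m\ge\nu_W/4$ on it. The negative side of $I_1$ is symmetric.

*Case 2: $a<\Lambda^{-4}$.* Let

$$\rho_i=\min\Big\{n^{-1/d},\ \tfrac12\min_{j\ne i}\operatorname{dist}(X_i,X_j)\Big\}.$$

Take a smooth $\psi$ with values in $[0,1]$, supported in the open unit ball, with $\psi(0)=1$. Define

$$g=M\sum_iY_i\,\psi\big((\cdot-X_i)/\rho_i\big),$$

where $M=D+\log(1/a)$ for the samplewise losses and $M=1$ for the hinge loss. The supports are disjoint, and $\phi(Y_ig(X_i))\le a$ for every $i$. Centre the weight at the centre $z$ of a cell $Q$. Then (A.9) gives

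$$A_Q+ae_Q^2\le CaM^2(1+T_z),\qquad T_z=\sum_i\chi(X_i)\,(h/\rho_i)^{2s-d}.\tag{C.3}$$

For $t<1$ we have $\mathbb P(\rho_i\le tn^{-1/d}\mid X_i)\le Ct^d$. The exponent $(2s-d)/(2s)$ is less than one. Subadditivity of $t\mapsto t^{1/(2s)}$ therefore yields

$$\mathbb E\,T_z^{1/(2s)}\le C\,nh^d\cdot hn^{1/d}\le C(\log n)^{3d+3}.$$

Thus $\mathbb P(T_z>\Lambda)\le C/\log n$. With probability tending to one, all but a vanishing fraction of the cells have $T_z\le\Lambda$. This event also does not depend on the loss or the ridge.

In such a cell $A_Q\le CaM^2\Lambda=o(\sqrt a)$. By (G1), each label has a point in $Q$ with loss at most $\sqrt a$. At that point $Y\hat f\ge M/3$. For the samplewise loss this follows because $\ell(t)\le\sqrt a$ implies $t\ge\frac12\log(1/a)-\log2$.

By (A.8) and (C.3), $\|\hat f\|_Q\le CM\sqrt\Lambda$. Then (A.2) shows that $\hat f$ takes each strict sign on a fraction at least $c\Lambda^{-d}$ of $Q$. Sum over these cells in $I_2$ and in $I_3$. □

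### C.4 LARGE RIDGES

**Lemma C.4.** *Given $\lambda_0$, let $\eta$ be sufficiently small. On $\mathcal G$, for all $\lambda\ge\lambda_0$, we have $\mathcal E(\hat f-t)\ge c$. This holds for all $t\in\mathbb R$ and $\delta\in[0,D]$, and for the hinge loss with $t=0$.*

*Proof.* Taking $v=\hat f$ in (A.1) gives $B(\hat f,\hat f)^{1/2}\le C_0/\lambda$. So the $\frac12$-Hölder seminorm of $\hat f$ is at most $C_0/\lambda$.

Suppose that $|\hat f-t|\le c_2/\lambda$ on $I_4\cup I_5$, where $c_2<\lambda_0$. Put $\psi=\psi_+-\psi_-$. Since $\int\mathcal L\psi=\int\psi=0$,

$$\lambda B(\hat f,\psi)=\lambda\int(\hat f-t)\,\mathcal L\psi\le Cc_2.$$

For the samplewise loss, use the identity $Y\sigma(\delta-Yt)=Y\sigma^{\rm e}_\delta(t)-\sigma^{\rm o}_\delta(t)$. Together with (G2), it gives

$$P_n[wY\psi]\ge\sigma^{\rm e}_\delta(t)P_n[Y\psi]-\sigma^{\rm o}_\delta(t)P_n\psi-\frac{Cc_2}{\lambda_0}\ge\frac\gamma2\int\psi_+-o(1)-\frac{Cc_2}{\lambda_0}.$$

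For the hinge loss with $t=0$, we have $w=1$ on both slabs, and the same lower bound holds. A small $c_2$, independent of $\eta$, contradicts (A.1).

Hence $|\hat f-t|>c_2/\lambda$ at some point of $I_4\cup I_5$. The Hölder bound shows that $\hat f-t$ has one strict sign on a ball around that point. Its radius $c_3\le1/32$ is independent of $\lambda$, $t$ and $\eta$. If $\eta\le c_3/4$, the ball contains sets of volume bounded below on which $m=\gamma$ and $m=-\gamma$. One of them is misclassified. □

Lemmas C.1, C.3 and C.4 cover all $\lambda>0$ and prove Theorem 3(b).

## D THE HINGE LIMIT

Let $\phi(t)=(1-t)_+$ and let $\lambda$ be deterministic. Lemmas C.3 and C.4 handle $\lambda\le h_*^{2s}$ and $\lambda\ge\lambda_0$. We split the remaining range at

$$\lambda_\dagger=\Theta\,n^{-(2s+1)/(d+2)},\qquad\Theta\ge1.$$

Write $V_Q=P_{n,Q}(Y\hat f-1)_+$, and write $\zeta_Q$ for $\zeta_Q(\xi)$ with $\xi(x,y)=y$. We use the identity $(1-t)_+=1-t+(t-1)_+$.

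### D.1 A LOCAL BOUND

**Lemma D.1.** *Let $\lambda=ah^{2s}$ with $a\le1$. On $\mathcal G$, for a sufficiently large constant $\kappa$,*

$$\sum_Q\chi_Q\Big(\frac{V_Q}a+\|\hat f\|_Q^2\Big)\le C\sum_Q\chi_Q\Big(1+\frac{\sup_Q|m|^2+\zeta_Q^2}{a^2}\Big).\tag{D.1}$$

*Moreover, every cell satisfies*

$$\|\hat f\|_Q^2\le C_0(1+e_Q^2)+CV_Q.\tag{D.2}$$

*Proof.* By (A.8), $\|\hat f\|_Q\le C(1+e_Q)$. Apply (A.7) with $g=0$. The loss difference is $(Y\hat f-1)_+-Y\hat f$, and

$$|P_{n,Q}[Y\chi\hat f]|\le C\chi_Q\Big(\sup_Q|m|+\zeta_Q\Big)(1+e_Q).$$

Divide by $a$ and use Young's inequality. For large $\kappa$, the terms containing $e_Q^2$ on the right are absorbed. This gives (D.1).

If $\inf_q|\hat f|>1$, the points of $q$ whose label agrees with the sign of $\hat f$ contribute to $V_Q$. So (G1) gives $\inf_q|\hat f|\le1+CV_Q$. The proof of Lemma A.2 also gives $\inf_q|\hat f|\le C$. Therefore $\inf_q|\hat f|^2\le2+CV_Q$, and (A.4) proves (D.2). □

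### D.2 BIAS AT THE DENSITY JUMP

**Lemma D.2.** *Let $\Gamma=\Gamma(s,d)$ and $\Theta$ be sufficiently large, and let $\lambda_0$ be sufficiently small. Then $\mathbb E\,\mathcal E(\hat f)\ge cn^{-2/(d+2)}$ for all $\lambda\in[\lambda_\dagger,\lambda_0]$.*

*Proof.* Put $\theta=2\gamma/(1+\Gamma)$. On $I_0$, the product $pm$ equals $\theta x_1$ for $x_1<0$ and $\Gamma\theta x_1$ for $x_1\ge0$. Let $h$ be the smallest dyadic number with $\lambda\le\theta h^{2s+1}$. Then $c_0\theta h\le a\le\theta h$. Large $\Theta$ makes $nh^{d+2}$ large, and small $\lambda_0$ makes $h$ small.

Fix a grid vertex $z$ on $\{x_1=0\}$ and put $d_Q=\operatorname{dist}(Q,z)/h$. We have $|m(x)|\le C\operatorname{dist}(x,\{x_1=0\})$ everywhere. Apply (D.1) with the weight centred in $Q$, and use (A.5). This gives

$$\mathbb E\Big[\Big(\frac{V_Q}h+\|\hat f\|_Q^2\Big)\mathbf 1_{\mathcal G}\Big]\le C(1+d_Q)^2.\tag{D.3}$$

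Here $C$ depends on $\Gamma$ and $\gamma$, but not on $\Theta,\theta',\lambda_0$ or $\eta$.

*Comparison.* Choose a smooth function $g$ of $x_1$ with $|g|\le1$ and $\|g\|_Q\le C_0$ for every cell. Require that $g=-1$ on $I_0\cap\{x_1\le-h\}$ and $g=1$ on $I_0\cap\{x_1\ge0\}$. Since $|g|\le1$, we have $\phi(Y\hat f)-\phi(Yg)\ge Y(g-\hat f)$.

Centre the weight at $z$, and combine (A.7) with (D.2). For a large $\kappa$ depending only on $s,d$,

$$\frac{P_n[\chi Y(g-\hat f)]}{ah^d}+c_0\sum_Q\chi_Q\|\hat f\|_Q^2\le C_0+C\sum_Q\chi_QV_Q.\tag{D.4}$$

Replacing $P_n$ by $P$ in the first term costs at most $Ch^{-1}\sum_Q\chi_Q\zeta_Q(1+\|\hat f\|_Q)$. Considering the cases $x_1\ge0$, $-h<x_1<0$ and $x_1\le-h$ separately, we find on $I_0$ that

$$pm\,(g-\hat f)\ge\Gamma\theta\,(x_1)_+(1-\hat f)_+-2\theta h-C|x_1|\,(|\hat f|-1)_+.$$

Outside $I_0$, the left side is at least $-C(1+|\hat f|)$. Property 1 and (G2) also give

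$$h^{-d}\int_Q(|\hat f|-1)_+\le CV_Q+o(1)\|\hat f\|_Q.$$

Substituting these bounds into (D.4) shows that, on $\mathcal G$,

$$\sum_Q\chi_Q\|\hat f\|_Q^2+\Gamma h^{-d}\int_{I_0}\chi\,\frac{(x_1)_+}h\,(1-\hat f)_+\le C_0+\mathsf E,\tag{D.5}$$

where

$$\mathsf E=C\sum_Q\chi_Q\Big\{(1+d_Q)\big(V_Q+o(1)\|\hat f\|_Q\big)+\frac{\zeta_Q+\mathbf 1\{Q\not\subset I_0\}}h\big(1+\|\hat f\|_Q\big)\Big\}.$$

By (D.3), (A.5) and Cauchy–Schwarz,

$$\mathbb E[\mathsf E\,\mathbf 1_{\mathcal G}]\le C\big\{h+(nh^{d+2})^{-1/2}+h^{-1}e^{-c/h}\big\}+o(1).$$

For large $\Theta$ and small $\lambda_0$, this is at most $1/4$. Thus, with probability at least $1/2$, the event $\mathcal G$ holds and $\mathsf E\le1$.

*Displacement of the boundary.* On this event, (D.5) gives $\|\hat f\|_Q\le C_0$ for all cells touching $z$. This constant does not depend on $\Gamma$. If $\hat f(z)\le1/2$, then (A.2) gives $\hat f\le3/4$ within distance $c_0h$ of $z$. The second term of (D.5) is then at least $c_0\Gamma$, which is impossible for large $\Gamma=\Gamma(s,d)$.

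Hence $\hat f(z)>1/2$, and $\hat f>0$ within distance $c_0h$ of $z$. The half of this ball with $x_1<0$ is misclassified and contributes at least $c\theta h^{d+1}$ to the excess risk. Summing expectations over the $h^{1-d}$ vertices gives

$$\mathbb E\,\mathcal E(\hat f)\ge ch^2\ge cn^{-2/(d+2)}.\qquad\square$$

### D.3 NOISE AT THE GENTLE CROSSING

**Lemma D.3.** *Given $\Theta$, let $\theta'$ be sufficiently small. Then $\mathbb E\,\mathcal E(\hat f)\ge cn^{-2/(d+2)}$ for all $\lambda\in[h_*^{2s},\lambda_\dagger]$.*

*Proof.* Let $h$ be the smallest dyadic number with $\lambda\le h^{2s}\nu$, where $\nu=(nh^d)^{-1/2}$. Then $h\ge h_*$, $\nu=o(1)$ and $c_0\nu\le a\le\nu$. The bound $\lambda\le\lambda_\dagger$ gives $h\le Cn^{-1/(d+2)}$. Consequently

$$\nu\ge cn^{-1/(d+2)},\qquad h\le C\nu.$$

Let $Q\subset I_1$ be a cell on which $|m|\le\nu$. For large $n$ it lies in the central half of $I_1$. Hence $|m(x)|\le\nu+C_0\operatorname{dist}(x,Q)$ everywhere. Now (D.1) and (A.5) give $\mathbb E[\|\hat f\|_Q^2\mathbf 1_{\mathcal G}]\le C$, with $C$ independent of $\theta'$.

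Let $W$ be an admissible cube of side $kh$, so that $\nu_W=\nu k^{-d/2}$. By Markov's inequality, with probability at least $c_*/3$ all of the following hold:

- the event $\mathcal G$ occurs;
- $W$ is reversed;
- $k^{-d}\sum_{Q\subset W}\|\hat f\|_Q\le C'$.

The constant $C'$ is independent of $k$ and $\theta'$. Since $s>d/2$, we can fix $k$ so large that (C.2) holds on this event. Lemma C.2 then gives a point of $W$ where $\hat f\le-1$. The cell of that point has $\|\hat f\|_Q\le C'k^d$. By (A.2), $\hat f<0$ on a subset of $W$ with volume at least $ch^d$.

The slab $\{\nu_W/4\le m\le\nu_W\}$ in $I_1$ has thickness $3\nu k^{-d/2}/(4\theta')$. Because $h\le C\nu$, a small $\theta'$ makes this thickness at least $4kh$. The slab then contains at least $c\nu h^{-d}$ disjoint admissible cubes, and $m\ge c\nu$ on each. Therefore

$$\mathbb E\,\mathcal E(\hat f)\ge c\,\nu h^{-d}\cdot h^d\cdot\nu=c\nu^2\ge cn^{-2/(d+2)}.\qquad\square$$

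Lemmas C.3, D.3, D.2 and C.4 cover all ridges, with constants independent of $\lambda$. This proves Theorem 3(c) and completes the proof of Theorem 3. □
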